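# A second-order obstruction to regular reformulations of nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elastic variables turn any nonlinear program into a smooth penalty problem that satisfies the Mangasarian–Fromovitz constraint qualification. We show that this regularity cannot in general be extended to second order. We consider all twice-continuously differentiable penalty reformulations, of any dimension, that are constructed independently of the objective. For a system of eighteen convex quadratic inequalities in ten variables with a Slater point, none of them allows the classical second-order conditions (one multiplier vector, the whole critical cone) to separate minimizers with quadratic growth from strict saddle points. Consequently, an exact reformulation of this system that satisfies a second-order constraint qualification, and retains quadratic growth for at least one objective, has false local minimizers, even for a strongly convex objective. For epigraphs of maxima of quadratic forms, we characterize when separation at the origin is possible. The main tool is an extension from semidefinite to copositive programming of Scheiderer's theorem on nonnegative polynomials. For the linear independence and constant rank qualifications, the obstruction appears already with two convex quadratic constraints in four variables.

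## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0\ \text{ and }\ c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

in which all functions are twice-continuously differentiable. Gould, Orban and Toint (2003) apply an interior-point method to the following smooth form of its $\ell_1$-penalty problem:

$$\begin{array}{ll}\underset{x,\,s}{\text{minimize}} & f(x)+\nu\sum_{i\in\mathcal E}[c_i(x)+2s_i]+\nu\sum_{i\in\mathcal I}s_i\\[1mm] \text{subject to} & c(x)+s\ge0\ \text{ and }\ s\ge0 .\end{array} \tag{1.2}$$

Their Theorem 2.2 shows that (1.2) satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point, however degenerate (1.1) may be. Their analysis of fast local convergence needs the linear independence constraint qualification (LICQ) and second-order conditions, which have to be assumed of (1.1).

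MFCQ does not ensure that a minimizer has one multiplier vector for which the Hessian of the Lagrangian is nonnegative on the critical cone. One may therefore ask whether a better embedding could supply this second-order property, as (1.2) supplies the first-order one. We allow any number of new variables and constraints, chosen with full knowledge of $c$ and of the point of interest, but independently of $f$.

The answer is negative. Let $m_1,\dots,m_9$ be the $2\times2$ minors of $X\in\mathbb R^{3\times3}$, and consider the constraints

$$t\ \ge\ \|X\|_F^2\pm m_j(X),\qquad j=1,\dots,9. \tag{1.3}$$

These are convex, since $|m_j(X)|\le\frac12\|X\|_F^2$, and $(t,X)=(1,0)$ satisfies them strictly. We prove that every reformulation misclassifies the origin for some quadratic objective. Either a minimizer with quadratic growth violates the classical second-order conditions of the reformulated problem for all large $\nu$, or a strict saddle point satisfies them for all large $\nu$.

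Section 2 defines the reformulations. Section 3 proves that cones of nonnegative polynomials cannot in general be represented by copositive matrices. Section 4 characterizes the systems of the form $t\ge\max_j q_j(p)$, with $q_j$ quadratic forms, that can be repaired by reformulation, and deduces the result for (1.3). Section 5 treats LICQ and the constant rank condition, and conclusions are drawn in Section 6.

That MFCQ does not imply the classical second-order conditions was shown by Arutyunov (1991) and Anitescu (2000). Additional hypotheses that recover them, or a weaker version on a subspace, are given by Andreani, Martínez and Schuverdt (2007), Andreani, Echagüe and Schuverdt (2010) and Mascarenhas (2019). These results concern a fixed formulation. The distinction matters, because Section 4.2 shows that examples of Anitescu's type can be repaired.

Levin, Kileel and Boumal (2025) characterize the parametrizations of a set by a smooth manifold that preserve local minimizers, or that map critical points to stationary points. In particular, first-order criticality cannot be preserved where the tangent cone is not a subspace. Our reformulations may have inequalities, degenerate constraints and a penalty term, and so are not subject to that obstruction.

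The closest work in technique is that of Scheiderer (2018). He proved that the cone of nonnegative forms of given degree has no semidefinite representation unless all its members are sums of squares. Fawzi (2021) obtained a related result for separable states. Copositive representations are strictly more expressive than semidefinite ones (Bodirsky, Kummer and Thom, 2022), so these theorems do not suffice here. We use Scheiderer's idea of localizing a sum-of-squares representation at a generic point, and show that it survives in the copositive setting. We are not aware of an earlier proof of this extension.

## 2 Reformulations and the second-order test

### 2.1 Admissible reformulations

Let $\mathcal F$ be the feasible set of (1.1), and fix $x^*\in\mathcal F$.

**Definition 1.** *A* reformulation *at $x^*$ consists of a set $Z$ defined by finitely many constraints $a_i(z)=0$ or $a_i(z)\ge0$ in a finite-dimensional space, a map $\pi$ into $\mathbb R^n$, a function $\vartheta$ that is nonnegative on $Z$, and a point $z^*\in Z$ with $\pi(z^*)=x^*$ and $\vartheta(z^*)=0$. The functions $a_i$, $\pi$ and $\vartheta$ are twice-continuously differentiable near $z^*$, and none of these data depends on $f$ or $\nu$. For $\nu\ge0$, the reformulated problem is*

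$$\underset{z\in Z}{\text{minimize}}\ \ \phi(z)\stackrel{\rm def}{=}f(\pi(z))+\nu\vartheta(z). \tag{2.1}$$

This includes (1.2) and its $\ell_\infty$ analogue. With $\vartheta=0$, it includes slack variables, redundant constraints, smooth parametrizations and (1.1) itself. If several points could serve as $z^*$, our negative results apply to each of them.

### 2.2 Notation and definitions

Unmarked norms are Euclidean, and $e$ is a vector of ones.

#### 2.2.1 Minimizers and saddle points

Suppose that $x^*$ is a Karush–Kuhn–Tucker (KKT) point of (1.1), and let

$$\gamma(f)\stackrel{\rm def}{=}\liminf_{x\to x^*,\ x\in\mathcal F\setminus\{x^*\}}\frac{f(x)-f(x^*)}{\|x-x^*\|^2}.$$

We call $x^*$ a *strong minimizer* if $\gamma(f)>0$, and a *strict saddle point* if $\gamma(f)<0$.

#### 2.2.2 The classical conditions

Let $\mathcal D$ be the polyhedral cone obtained by linearizing the constraints of $Z$ that are active at $z^*$. The *classical conditions* hold for (2.1) if there is a KKT multiplier vector $y$ at $z^*$ such that

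$$d^T\nabla^2(\phi-y^Ta)(z^*)\,d\ge0\quad\text{for all } d\in\mathcal D\text{ with }\nabla\phi(z^*)^Td=0. \tag{2.2}$$

The directions in (2.2) form the *critical cone*.

For fixed $f$, the values of $\nu$ for which these conditions hold form a semialgebraic subset of the line. Thus they either hold for all large $\nu$, and we say that $f$ is *accepted*, or fail for all large $\nu$, and we say that $f$ is *rejected*.

**Definition 2.** *A reformulation is* conclusive *if it accepts every objective for which $x^*$ is a strong minimizer, and rejects every objective for which $x^*$ is a strict saddle point.*

Nothing is required when $\gamma(f)=0$.

#### 2.2.3 Copositive shadows

A symmetric matrix $A$ is *copositive* if $\xi^TA\xi\ge0$ for all $\xi\ge0$, and *strictly copositive* if equality then forces $\xi=0$. A *copositive shadow* is a subset of a finite-dimensional space of the form

$$\{\,b \mid H_0+H_1(b,y)\text{ is copositive for some }y\,\}, \tag{2.3}$$

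where $H_1$ is linear and $y$ ranges over a finite-dimensional space.

Such sets are convex. A block-diagonal matrix is copositive exactly when its blocks are, so (2.3) may include several copositivity conditions as well as linear equations and inequalities. Affine images of copositive shadows are therefore copositive shadows. So is every set with a semidefinite representation, since $A$ is positive semidefinite exactly when $\left[\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right]$ is copositive.

### 2.3 Assumptions and basic results

Our main theorem needs only Definition 1. To deduce the existence of false minimizers we use the following properties, in which $\vartheta^{\rm P}(x)$ is the $\ell_1$ norm of the constraint violation in (1.1).

**A1** (Exactness.) Whenever $f+\nu\vartheta^{\rm P}$ has a local minimum with quadratic growth at $x^*$ for some $\nu$, the point $z^*$ is a local minimizer of (2.1) for some, and hence every larger, penalty parameter.

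**A2** (Second-order constraint qualification.) The classical conditions hold whenever $z^*$ is a local minimizer of (2.1).

**A3** (Growth.) For at least one objective $f_0$ for which $x^*$ is a KKT point, and some parameter $\nu_0$, problem (2.1) has a local minimum with quadratic growth at $z^*$.

Problem (1.2) always satisfies A1 and A3. Its objective majorizes $f+\nu\vartheta^{\rm P}$ with equality at $(x^*,0)$, and since $\vartheta\ge\|s\|_1$ we may take $f_0=\|x-x^*\|^2$.

**Lemma 2.1.** *If the classical conditions hold, then $\phi(z)\ge\phi(z^*)-o(\|z-z^*\|^2)$ on $Z$.*

**Proof.** For each $\epsilon>0$, the function $\phi+\epsilon\|z-z^*\|^2$ satisfies the usual second-order sufficient conditions. These need no constraint qualification, so $z^*$ minimizes this function locally on $Z$. □

In particular, (1.2) rejects every objective with $\gamma(f)<0$. The next result shows what happens when such an objective is accepted.

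**Lemma 2.2.** *Let A3 hold. Suppose that $f$ is accepted, that $\gamma(f)<0$, and that $x^*$ has KKT multipliers for $f$ that are positive on all active inequalities. Then:*

*(i) there is an objective for which $x^*$ is a strict saddle point, while $z^*$ is a strict local minimizer of (2.1) for all large $\nu$;*

*(ii) there is an $\bar x\in\mathcal F$ such that, for the objective $\|x-\bar x\|^2$ and all large $\nu$, problem (2.1) has a local minimizer $z_\nu$ with $\vartheta(z_\nu)\to0$ and $\liminf_{\nu\to\infty}\|\pi(z_\nu)-\bar x\|>0$.*

**Proof.** Take feasible points $x^k\to x^*$, distinct from $x^*$, with $f(x^k)-f(x^*)\le-\kappa\|x^k-x^*\|^2$ for some $\kappa>0$. The given multipliers $\lambda$ satisfy
$$f(x)-f(x^*)=\lambda^Tc(x)+O(\|x-x^*\|^2).$$
Hence every active constraint has value $O(\|x^k-x^*\|^2)$ at $x^k$. The same expansion for $f_0$ gives $f_0(x^k)-f_0(x^*)=O(\|x^k-x^*\|^2)$.

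Thus $x^*$ is a strict saddle point for $\tilde f=f+\eta f_0$ when $\eta>0$ is small. Adding $\eta$ times the growth inequality of A3 to the inequality of Lemma 2.1 proves (i).

For (ii), take a closed ball $B$ about $z^*$ on which $z^*$ is the unique minimizer in (i) for some $\nu$. Let $Z_0=\{z\in Z\cap B\mid\vartheta(z)=0\}$. This set is compact, and $\tilde f(\pi(z))>\tilde f(x^*)$ on $Z_0\setminus\{z^*\}$. So there is a $\rho>0$ with $\|\pi(z)-x^*\|\ge\rho$ on $Z_0\cap\partial B$. Choose $\bar x=x^k$ within distance $\rho/3$ of $x^*$. Then $\bar x\notin\pi(Z_0)$.

Let $z_\nu$ minimize $\|\pi(z)-\bar x\|^2+\nu\vartheta(z)$ on $Z\cap B$. Comparison with $z^*$ shows that $\vartheta(z_\nu)\to0$, and that every limit point $z$ lies in $Z_0$ and satisfies $\|\pi(z)-x^*\|\le2\rho/3$. Hence $z_\nu$ is interior to $B$ for large $\nu$, and $\pi(z_\nu)$ stays away from $\bar x$. □

If $\mathcal F$ is convex, the original problem in (ii) is convex and $\bar x$ is its only local minimizer.

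## 3 Copositive shadows

### 3.1 A strictly feasible description

We first show that every copositive shadow has a description for which duality holds without closures. The argument is a form of facial reduction; see Kostyukova and Tchemisova (2022) for related descriptions of faces of the copositive cone. Part (iii) is a cone factorization in the sense of Gouveia, Parrilo and Thomas (2013).

**Lemma 3.1.** *Let $\mathcal Q$ be a nonempty copositive shadow. There are a finite-dimensional space $V$ and linear maps $v\mapsto\alpha_v\in\mathbb R$, $v\mapsto b_v$ and $v\mapsto H(v)$ on $V$ such that:*

*(i) $\mathcal Q=\{b_v\mid \alpha_v=1\text{ and }H(v)\text{ is copositive}\}$;*

*(ii) $H(v_0)$ is strictly copositive for some $v_0$ with $\alpha_{v_0}=1$;*

*(iii) for a scalar $\beta$ and a linear functional $\ell$, the function $\beta+\ell(b)$ is nonnegative on $\mathcal Q$ if and only if there is a $\xi\ge0$ with*
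$$\beta\alpha_v+\ell(b_v)=\xi^TH(v)\xi\quad\text{for all }v\in V.$$

**Proof.** Starting from (2.3), let $\mathcal S$ be the cone of triples $v=(\alpha,b,y)$ for which the blocks $[\alpha]$ and $\alpha H_0+H_1(b,y)$ are copositive. Let $V$ be its span, and let $v_0$ be in its relative interior. Since $\mathcal Q$ is nonempty, $\alpha_{v_0}>0$, and we scale so that $\alpha_{v_0}=1$.

Suppose that some block $A(v)$ is not strictly copositive at $v_0$, so that $\zeta^TA(v_0)\zeta=0$ for a nonzero $\zeta\ge0$. The linear functional $\zeta^TA(v)\zeta$ is nonnegative on $\mathcal S$ and vanishes at a relative interior point. It therefore vanishes on $V$.

If $A$ has order one, we delete it. If it has order $N>1$, we claim that, for $v\in V$, the matrix $A(v)$ is copositive exactly when

$$A(v)\zeta\ge0\ \text{ and all principal submatrices of }A(v)\text{ of order }N-1\text{ are copositive}. \tag{3.1}$$

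For necessity, $\zeta$ minimizes the quadratic form on the orthant, which gives $A(v)\zeta\ge0$. For sufficiency, write any $\xi\ge0$ as $\xi'+\tau\zeta$, where $\tau\ge0$ and $\xi'\ge0$ has a zero component. Then
$$\xi^TA(v)\xi=\xi'^TA(v)\xi'+2\tau\,\xi'^TA(v)\zeta\ge0 .$$

We may thus replace $A$ by the finitely many smaller blocks in (3.1) without changing $\mathcal S$. Since the orders decrease, the process terminates. Assembling the remaining blocks gives a map $H$ that satisfies (i) and (ii).

The functionals $v\mapsto\xi^TH(v)\xi$, with $\xi$ in the unit simplex, form a compact set and are positive at $v_0$. The convex cone that they generate is therefore closed. Its dual is $\mathcal S$, so it contains every functional that is nonnegative on $\mathcal S$. By Carathéodory's theorem, each such functional is a sum of at most $\dim V$ terms $\xi^TH(v)\xi$ with $\xi\ge0$. After replacing $H$ by a block-diagonal matrix of $\dim V$ copies of itself, one term suffices.

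Finally, if $\beta+\ell(b)\ge0$ on $\mathcal Q$, then $\beta\alpha_v+\ell(b_v)\ge0$ on the dense subset of $\mathcal S$ where $\alpha_v>0$, and hence on $\mathcal S$. This proves one direction of (iii). The other follows from (i). □

### 3.2 Nonnegative polynomials

We shall use the following closedness property twice.

**Lemma 3.2.** *Let the maps $\varphi^k:U\to\mathbb R^r$ converge pointwise to a map $\varphi$ with linearly independent components. If $G^k\succeq0$ and $(\varphi^k)^TG^k\varphi^k$ converges pointwise to $b$, then $b=\varphi^TG\varphi$ for some $G\succeq0$.*

**Proof.** Choose $u^1,\dots,u^r\in U$ for which $[\varphi(u^1)\cdots\varphi(u^r)]$ is nonsingular, and let $M^k$ be the corresponding matrix for $\varphi^k$. The matrices $(M^k)^TG^kM^k$ are positive semidefinite with bounded diagonals, and so are bounded. Hence $\{G^k\}$ is bounded, and any limit point will do. □

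**Theorem 3.3.** *Let $W$ be a finite-dimensional space of real polynomials in a vector $u$ that is invariant under translations and positive dilations of $u$. Let $W_+$ be its cone of nonnegative members. Suppose that some $h\in W_+$ has a real zero and is not a sum of squares of polynomials. Then no copositive shadow contained in $W_+$ generates a cone that is dense in $W_+$.*

**Proof.** Suppose that $\mathcal Q$ is such a shadow. For each $u$, apply Lemma 3.1(iii) to the functional $b\mapsto b(u)$. This gives a vector $\xi(u)\ge0$ with

$$b_v(u)=\xi(u)^TH(v)\xi(u)\quad\text{for all }v\in V. \tag{3.2}$$

The pairs $(u,\xi)$ that satisfy these conditions form a semialgebraic set. Such a set has a semialgebraic selection, and a semialgebraic map is analytic on a dense open set (Bochnak, Coste and Roy, 1998). We may therefore take $\xi(\cdot)$ to be analytic on an open ball $U$.

After shrinking $U$, each component of $\xi$ is either identically zero or positive throughout $U$. We delete the zero components, together with the corresponding rows and columns of $H$. Some component remains, since $\mathcal Q\neq\{0\}$. Let $\bar u$ be the centre of $U$. By a positive diagonal scaling, we arrange that $\xi(\bar u)=e$. These operations preserve (3.2), and $H(v)$ remains copositive whenever it was so before.

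If $A$ is copositive and $\|\eta\|=1$, then $e\pm\eta\ge0$, and hence
$$0\le(e+\eta)^TA(e+\eta)+(e-\eta)^TA(e-\eta)=2e^TAe+2\eta^TA\eta .$$
Thus

$$A+(e^TAe)I\succeq0 . \tag{3.3}$$

This is a quantitative form of the fact that a copositive matrix with a positive zero is positive semidefinite (Diananda, 1962).

Let $\mathcal V$ be the span of the components of $\xi$, regarded as functions on $U$. By (3.2) and (3.3), for every $b\in\mathcal Q$ the function
$$b(u)+b(\bar u)\|\xi(u)\|^2$$
is a sum of squares of members of $\mathcal V$. This function depends linearly on $b$. By Lemma 3.2 and density, the same conclusion holds for every $b\in W_+$. In particular,

$$\text{every }b\in W_+\text{ with }b(\bar u)=0\text{ is a sum of squares of members of }\mathcal V. \tag{3.4}$$

Now choose a basis $\varphi_1,\dots,\varphi_r$ of $\mathcal V$ adapted to its filtration by order of vanishing at $\bar u$. By analyticity, each $\varphi_i$ has a lowest nonzero Taylor term $\psi_i$, of degree $k_i$ say. By the choice of basis, the polynomials $\psi_i$ are linearly independent. For $\|w\|<1$,
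$$\delta^{-k_i}\varphi_i(\bar u+\delta w)\to\psi_i(w)\quad\text{as }\delta\downarrow0 .$$

Translate $h$ so that $h(0)=0$, and apply (3.4) to $b(u)=h((u-\bar u)/\delta)$. For each small $\delta$, this expresses $h(w)$ on the unit ball as a sum of squares of linear combinations of the functions $\delta^{-k_i}\varphi_i(\bar u+\delta w)$. By Lemma 3.2, $h=\psi^TG\psi$ on that ball for some $G\succeq0$. This is a polynomial identity, so $h$ is a sum of squares of polynomials, which is a contradiction. □

The following consequence strengthens Corollary 4.25 of Scheiderer (2018).

**Corollary 3.4.** *Let $d\ge1$. The cone of nonnegative forms of degree $2d$ in $n$ variables is a copositive shadow if and only if $n\le2$, $d=1$ or $(n,2d)=(3,4)$. In all other cases, it is not even the closure of a copositive shadow.*

**Proof.** In the listed cases every nonnegative form is a sum of squares (Hilbert, 1888), which gives a semidefinite representation. Otherwise, dehomogenize and apply Theorem 3.3 with one of
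$$u_1^4u_2^2+u_1^2u_2^4-3u_1^2u_2^2+1\quad\text{and}\quad u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3+1 .$$
Both are nonnegative and vanish at $e$, and neither is a sum of squares (see Choi and Lam, 1977). □

## 4 Existence of conclusive reformulations

### 4.1 A necessary condition

Fix a vector $w$ such that $x^*$ is a KKT point for objectives with gradient $w$ at $x^*$. Let $\mathcal L$ be a linear space of quadratic forms, and put
$$f_Q(x)=w^T(x-x^*)+Q(x-x^*),\qquad Q\in\mathcal L .$$
Changing $Q$ changes $\gamma(f_Q)$ by at most the maximum change of $Q$ on the unit sphere.

**Lemma 4.1.** *Suppose that $\gamma(f_Q)>0$ for some $Q\in\mathcal L$. If a reformulation accepts every $f_Q$ with $\gamma(f_Q)>0$ and rejects every $f_Q$ with $\gamma(f_Q)<0$, then there is a copositive shadow $\mathcal Q$ with*
$$\{Q\mid\gamma(f_Q)>0\}\subseteq\mathcal Q\subseteq\{Q\mid\gamma(f_Q)\ge0\}.$$

**Proof.** The objective $\phi_\theta$ of (2.1) is affine in $\theta=(Q,\nu)$. Define the polyhedral cone
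$$C=\{d\in\mathcal D\mid\nabla\phi_\theta(z^*)^Td=0\text{ for all }\theta\},$$
and write it as $\{R\xi\mid\xi\ge0\}$. Let $\mathcal T$ be the set of $\theta$, with $\nu\ge0$, for which $z^*$ has a KKT multiplier vector $y$ such that $R^T\nabla^2(\phi_\theta-y^Ta)(z^*)R$ is copositive.

This matrix is affine in $(\theta,y)$, and the KKT conditions at the fixed point $z^*$ are linear equations and inequalities in $(\theta,y)$. So $\mathcal T$ is a copositive shadow, as is its projection $\mathcal Q$ onto $\mathcal L$.

Every critical cone contains $C$. Hence $\mathcal T$ contains every $\theta$ for which the classical conditions hold, which gives the first inclusion.

Conversely, let $\theta$ be interior to $\mathcal T$, and let $d$ be in its critical cone. The affine function $\theta'\mapsto\nabla\phi_{\theta'}(z^*)^Td$ is nonnegative on $\mathcal T$ and vanishes at $\theta$, so it vanishes identically. Thus $d\in C$, and the classical conditions hold at $\theta$.

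Take $\bar Q$ with $\gamma(f_{\bar Q})>0$. Then $\mathcal Q$ contains a neighbourhood of $\bar Q$, and $(\bar Q,\nu)\in\mathcal T$ for all large $\nu$. It follows that the convex set $\mathcal T$ has nonempty interior, that this interior is preserved when $\nu$ is increased, and that it projects onto the interior of $\mathcal Q$ (Rockafellar, 1970, Theorems 6.6 and 8.3).

Therefore $f_Q$ is accepted for every $Q$ interior to $\mathcal Q$, and so $\gamma(f_Q)\ge0$ for such $Q$. Continuity gives the second inclusion. □

### 4.2 A characterization

We now consider, at $x^*=0$, the systems

$$t\ge q_j(p),\qquad j=1,\dots,m, \tag{4.1}$$

where $x=(t,p)$ and the $q_j$ are quadratic forms. They satisfy MFCQ. Put
$$g=\max_j q_j\quad\text{and}\quad\mathcal P=\{\text{quadratic forms }Q\mid Q(p)+g(p)\ge0\text{ for all }p\}.$$

The origin is a KKT point exactly when $\nabla f(0)=(\alpha,0)$ with $\alpha\ge0$. In this case, with $Q(p)=\frac12p^T\nabla_{pp}f(0)p$,

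$$\gamma(f)=\begin{cases}\min_{\|p\|=1}\,[Q(p)+\alpha g(p)]&\text{if }\alpha>0,\\[1mm] \tfrac12\lambda_{\min}(\nabla^2f(0))&\text{if }\alpha=0.\end{cases} \tag{4.2}$$

To see this for $\alpha>0$, write a feasible point as $(g(p)+\sigma,p)$ with $\sigma\ge0$. Up to terms that are $o(\|p\|^2+\sigma)$, we have $f(x)-f(0)=Q(p)+\alpha g(p)+\alpha\sigma$ and $\|x\|^2=\|p\|^2$. For $\alpha=0$, use the fact that the tangent cone is a half-space. In both cases the limit inferior is attained along a feasible arc

$$x(\tau)=(\tau\sigma+\tau^2g(p),\ \tau p),\qquad\tau\downarrow0, \tag{4.3}$$

with $\sigma\ge0$ and $(\sigma,p)\neq0$.

**Theorem 4.2.** *The system (4.1) has a conclusive reformulation at the origin if and only if $\mathcal P$ is the closure of a copositive shadow. If it is, the reformulation may be chosen with quadratic data, with $\pi(\{z\in Z\mid\vartheta(z)=0\})=\mathcal F$, and so that A1 holds and MFCQ holds throughout $Z$. If it is not, every reformulation violates Definition 2 for an objective of the form $t+Q(p)$.*

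**Proof.** Necessity and the last assertion follow from (4.2) and Lemma 4.1, applied to the objectives $t+Q(p)$.

For sufficiency, let $\mathcal Q$ be a copositive shadow with closure $\mathcal P$. Being convex, it contains the interior of $\mathcal P$. Apply Lemma 3.1, write $Q_v$ for $b_v$, and introduce variables $\sigma\ge0$ and $\xi\ge0$. In analogy with Proposition 3.2 of Scheiderer (2018), define

$$\hat c_v(t,p,\sigma,\xi)=\alpha_v(t-\sigma)+Q_v(p)-\xi^TH(v)\xi . \tag{4.4}$$

Let $\hat c$ be the vector of these functions as $v$ runs through a basis of $V$.

By Lemma 3.1(iii), the equations $\hat c=0$ have a solution $\xi\ge0$ exactly when $t-\sigma+Q(p)\ge0$ for all $Q\in\mathcal P$. Since $-q_j\in\mathcal P$ for each $j$, this means that $t-\sigma\ge g(p)$.

We now treat these equations as in (1.2). Let $z=(t,p,\sigma,\xi,s)$, $z^*=0$, $\pi(z)=(t,p)$ and
$$Z=\{z\mid\hat c+s\ge0,\ s\ge0,\ \sigma\ge0,\ \xi\ge0\},\qquad\vartheta=e^T(\hat c+2s).$$
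On $Z$ we have $\vartheta\ge\max(\|\hat c\|_1,\|s\|_1)$, and the zeros of $\vartheta$ project onto $\mathcal F$. MFCQ is verified by a direction that increases $\sigma$ and $\xi$, and increases $s$ sufficiently fast.

*Rejection.* The arc (4.3) lifts to the arc $(x(\tau),\tau\sigma,\tau\xi,0)$ in $Z$, where $\xi\geq0$ solves $\hat c(g(p),p,0,\xi)=0$. Along it, $\vartheta=0$ and $\|z\|=O(\tau)$. If $\gamma(f)<0$, Lemma 2.1 therefore shows that $f$ is rejected.

*Acceptance.* Let $\gamma(f)>0$, and suppose first that $\alpha>0$. Then $Q/\alpha$ is interior to $\mathcal P$, so there is a $v$ with $\alpha_v=\alpha$, $Q_v=Q$ and $H(v)$ copositive. Write $\hat c_v=\lambda^T\hat c$, and let $\nu>\|\lambda\|_\infty$. Give the four groups of constraints of $Z$ the multipliers $\nu e+\lambda$, $\nu e-\lambda$, $\alpha$ and $0$. The Lagrangian is then
$$f-\hat c_v-\alpha\sigma=f(t,p)-\alpha t-Q(p)+\xi^TH(v)\xi,$$
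which is stationary at the origin.

The first three groups of multipliers are positive. Every critical direction thus has $d_s=0$, $d_\sigma=0$ and $\alpha(d_t-d_\sigma)=0$, so that $d_t=0$. The left-hand side of (2.2) is $2d_\xi^TH(v)d_\xi$, which is nonnegative because $d_\xi\ge0$.

If $\alpha=0$, take $\lambda=0$. The Lagrangian is then $f$, and $\nabla^2f(0)$ is positive definite by (4.2).

*Exactness.* The hypothesis of A1 implies that the origin is a KKT point with $\gamma(f)>0$. If $\alpha=0$, it is an unconstrained local minimizer of $f$, and the conclusion is immediate.

If $\alpha>0$, put $f_1=t+Q_{v_0}(p)+\|x\|^2$. By (4.4),
$$f_1=\|x\|^2+\sigma+\xi^TH(v_0)\xi+\hat c_{v_0}.$$
Since $H(v_0)$ is strictly copositive, $f_1+\nu\vartheta$ has quadratic growth on $Z$ at the origin for large $\nu$. By (4.2), $f-\epsilon f_1$ is accepted for small $\epsilon>0$. Lemma 2.1 now shows that $z^*$ is a local minimizer for $f$ when $\nu$ is large. □

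If $p\in\mathbb R^2$, the plane splits into finitely many pointed convex sectors, on each of which $g$ equals one of the $q_j$. Membership of $\mathcal P$ is then copositivity of finitely many $2\times2$ matrices that are affine in $Q$. Hence *every system (4.1) with $p\in\mathbb R^2$ has a conclusive reformulation*.

For instance, consider the following variant of the example of Anitescu (2000). Let $f=t$ and $q_j(p)=3(n_j^Tp)^2-2\|p\|^2$, with unit vectors $n_j$ at angles $0$, $\pi/3$ and $2\pi/3$. The origin is a strong minimizer, since $g\ge\frac14\|p\|^2$. Every convex combination of the $q_j$ has trace $-1$, so the classical conditions fail for both (1.1) and (1.2). Theorem 4.2 restores them.

### 4.3 A convex system that cannot be repaired

We may now prove the main result.

**Theorem 4.3.** *For every reformulation of (1.3) at the origin, there is an objective $f=t+Q(X)$, with $Q$ a quadratic form, for which one of the following holds.*

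*(i) The origin is a strong minimizer, but the classical conditions for (2.1) fail at $z^*$ for all large $\nu$.*

*(ii) The origin is a strict saddle point, but the classical conditions for (2.1) hold at $z^*$ for all large $\nu$.*

**Proof.** Here $g(X)=\|X\|_F^2+\max_j|m_j(X)|$. By Theorem 4.2, it suffices to exclude a copositive shadow $\mathcal Q$ with closure $\mathcal P$.

Let $W$ be the space of polynomials on $\mathbb R^4$ of degree at most two in $(u_1,u_2)$ and at most two in $(u_3,u_4)$. It is invariant under translations and dilations. Choi (1975) proved that the form
$$\sum_{i=1}^3\left(r_i^2s_i^2+2r_i^2s_{i+1}^2-2r_ir_{i+1}s_is_{i+1}\right),$$
with indices taken modulo three, is nonnegative and is not a sum of squares of bilinear forms.

Substituting $r=(1,u_1,u_2)$ and $s=(u_3,u_4,1)$ gives a polynomial $h\in W_+$ with $h(0)=0$. If $h$ were a sum of squares of polynomials, each of these would have degree at most one in each pair of variables, and homogenization would contradict Choi's result. So Theorem 3.3 applies to $W$.

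Let $X(u)=rs^T$, with $r$ and $s$ as above, and consider the affine map
$$Q\ \mapsto\ Q(X(u))+\|X(u)\|_F^2 .$$
The minors vanish at $X(u)$, so the image of $\mathcal Q$ is a copositive shadow contained in $W_+$.

Any $b\in W_+$ can be written as $R(X(u))$ for a quadratic form $R$. By homogeneity and continuity, $R$ is nonnegative on all matrices of rank one. For $\epsilon>0$, the form $R_\epsilon=R+\epsilon\|X\|_F^2$ is therefore positive at all points of the unit sphere where the minors vanish. By compactness, for small $\beta>0$,
$$\beta R_\epsilon(X)+\max_j|m_j(X)|>0\quad\text{whenever }\|X\|_F=1 .$$
Hence $\beta R_\epsilon-\|X\|_F^2$ is interior to $\mathcal P$, and so belongs to $\mathcal Q$. Its image is $\beta\,(b+\epsilon\|X(u)\|_F^2)$.

The image of $\mathcal Q$ thus generates a dense subcone of $W_+$, contradicting Theorem 3.3. □

**Corollary 4.4.** *A reformulation of (1.3) at the origin that satisfies A1 and A2 accepts an objective for which the origin is a strict saddle point. If it also satisfies A3, it has false local minimizers of both kinds described in Lemma 2.2.*

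**Proof.** Increasing $t$ by $\vartheta^{\rm P}(x)$ makes any point $x$ feasible. Since $f$ is locally Lipschitz, $\gamma(f)>0$ implies that $f+\nu\vartheta^{\rm P}$ has quadratic growth at the origin for large $\nu$. So A1 and A2 exclude alternative (i) of Theorem 4.3. The objective in alternative (ii) has the positive multipliers $1/18$, and Lemma 2.2 applies under A3. □

For the rank-one constraint itself there is a sharp threshold.

**Corollary 4.5.** *Let $k,l\ge2$. The system requiring all $2\times2$ minors of $X\in\mathbb R^{k\times l}$ to vanish has a conclusive reformulation at the origin if and only if $\min(k,l)=2$.*

**Proof.** The origin is a KKT point exactly when $\nabla f(0)=0$. Then $\gamma(f)$ is the minimum of the quadratic part $Q$ of $f$ over matrices of rank one and unit norm.

Let $k,l\ge3$. Given a conclusive reformulation, Lemma 4.1 yields a copositive shadow that is dense in the cone of quadratic forms nonnegative on rank-one matrices. Restricting to such matrices and dehomogenizing as in the proof of Theorem 4.3 contradicts Theorem 3.3, with the same polynomial $h$.

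If $\min(k,l)=2$, every nonnegative biquadratic form is a sum of squares of bilinear forms (Calderón, 1973). Moreover, the quadratic forms that vanish on rank-one matrices are spanned by the minors. Thus, when $\gamma(f)>0$, the form $Q-\lambda^Tc$ is positive semidefinite for some $\lambda$. The multipliers $\nu e\pm\lambda$ show that (1.2) accepts $f$, and so (1.2) is conclusive. □

## 5 Linear independence and constant rank

The constant rank constraint qualification (CRCQ) holds at $z^*$ if every subset of the gradients of the constraints active there has constant rank near $z^*$. It is implied by LICQ. Andreani, Echagüe and Schuverdt (2010) proved that, at a local minimizer satisfying CRCQ, KKT multipliers exist and (2.2) holds for *every* multiplier vector. This stronger property is obstructed by much milder degeneracy.

We return to the general problem (1.1). Let $c_{\mathcal A}$ collect the constraints active at $x^*$, including the equalities. Let $J$ be its Jacobian at $x^*$, and let $S$ be the null space of $J$. Suppose that the null space of $J^T$ has a basis $\omega^1,\dots,\omega^r$ with $r\ge1$, scaled so that $\|\omega^l\|_\infty\le1$. Define $q:\mathbb R^n\to\mathbb R^r$ by
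$$q_l(p)=\tfrac12\,p^T\nabla^2\big((\omega^l)^Tc_{\mathcal A}\big)(x^*)\,p .$$

**A4** There are $p^0,v\in S$ such that $q(p^0)=0$, the derivative $q'(p^0)$ maps $S$ onto $\mathbb R^r$, $q'(p^0)v=0$ and $q(v)\ne0$.

This says that the zero set of $q$ in $S$ is curved at one of its regular points. When $r=1$, it holds whenever $q$ is indefinite and of rank at least three on $S$. An example is the convex system

$$t\ge p_1^2+p_2^2\quad\text{and}\quad t\ge p_3^2 \tag{5.1}$$

at the origin. In the coordinates $p$ on $S$, we may take $q=p_1^2+p_2^2-p_3^2$, $p^0=(1,0,1)$ and $v=(0,1,0)$.

**Theorem 5.1.** *Let A4 hold. Every reformulation at $x^*$ that satisfies A1, and satisfies CRCQ at $z^*$, accepts an objective for which $x^*$ is a strict saddle point. If it also satisfies A3, both conclusions of Lemma 2.2 hold.*

**Proof.** Let $N$ be the number of inequalities defining $Z$.

*Step 1: tangent directions.* By A4, there is a continuously differentiable curve in $S$ through $p^0$, with tangent $v$, along which $q=0$ and $q'$ maps $S$ onto $\mathbb R^r$. On a short piece of this curve the chords are nearly parallel to $v$. Distinct points $p,p'$ of this piece therefore satisfy $q(p+p')=-q(p-p')\ne0$. Normalizing gives an infinite set $\Gamma$ of unit vectors with the same properties.

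Each $p\in\Gamma$ is tangent to $\{x\mid c_{\mathcal A}(x)=0\}$ at $x^*$, by the usual 2-regularity argument (Avakov, 1985). Indeed, for $p'\in S$ and $w\in\mathbb R^n$,
$$\tau^{-2}c_{\mathcal A}(x^*+\tau p'+\tau^2w)\ \to\ Jw+\tfrac12\nabla^2c_{\mathcal A}(x^*)[p',p']$$
uniformly on bounded sets as $\tau\downarrow0$. The limiting map has a zero with $p'=p$ at which its derivative is surjective. Brouwer's theorem gives zeros of the left-hand side that converge to it.

*Step 2: a finite configuration.* Let $T$ be a subspace of least dimension $k$ that contains infinitely many points of $\Gamma$. Each proper subspace of $T$ contains only finitely many. We can therefore choose successively $2^{N+1}(2^Nk+2)$ points of $\Gamma\cap T$, any $k$ of which are linearly independent. Call this set $\Gamma_0$.

Since $\Gamma_0$ is finite, there is a $\delta\in(0,1]$ with two properties. Each linear hyperplane of $T$ passes within distance $\delta$ of fewer than $k$ points of $\Gamma_0$, and $\|q(p+p')\|_\infty\ge\delta$ for distinct $p,p'\in\Gamma_0$. Fix $0<\epsilon<\delta^3/12$.

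*Step 3: a common multiplier.* Put $f_Q(x)=e^Tc_{\mathcal A}(x)+Q(x-x^*)$. For each of the $2r$ objectives
$$(e\pm\omega^l)^Tc_{\mathcal A}(x)+\epsilon\|x-x^*\|^2,$$
the $\ell_1$-penalty function with $\nu\ge2$ is at least $\epsilon\|x-x^*\|^2$. By A1, there is one $\nu$ for which $z^*$ is a local minimizer of all $2r$ reformulated problems.

For this $\nu$, these problems and those for all the $f_Q$ have the same objective gradient at $z^*$. They thus share their multipliers and their critical cone $C$. Fix one multiplier vector, and let $P$ be the Jacobian of $\pi$ at $z^*$. For $f_Q$, half the left-hand side of (2.2) equals $\Phi(d)+Q(Pd)$, where the quadratic form $\Phi$ does not depend on $Q$. The result quoted above for CRCQ gives

$$\Phi(d)\ge\|q(Pd)\|_\infty-\epsilon\|Pd\|^2\quad\text{for all }d\in C. \tag{5.2}$$

*Step 4: eliminating the added variables.* Let
$$G(p)=\inf\{\Phi(d)\mid d\in C,\ Pd=\pm p\},$$
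with value $+\infty$ if there is no such $d$. By (5.2) the infimum is bounded below. It is attained whenever it is finite, because a quadratic function that is bounded below on a polyhedron attains its minimum (Frank and Wolfe, 1956).

For a face $F$ of $C$, let $L_F$ be the subspace of $\operatorname{span}F$ that is $\Phi$-orthogonal to $\operatorname{span}F\cap\ker P$. A minimizer in the relative interior of $F$ lies in $L_F$. On $L_F$, the value $\Phi(d)$ depends only on $Pd$, and so equals $R_F(Pd)$ for a quadratic form $R_F$.

We obtain at most $2^{N+1}$ pairs $(K,R)=(\pm P(F\cap L_F),R_F)$ such that

$$G(p)=\min\{R(p)\mid (K,R)\text{ is a pair with }p\in K\}, \tag{5.3}$$

and each pair satisfies

$$R(p)\ge\|q(p)\|_\infty-\epsilon\|p\|^2\quad\text{on }K. \tag{5.4}$$

The cones $K$ are polyhedral, so $G$ is lower semicontinuous. Each $K\cap T$ is a linear image of a cone defined by linear equations and at most $N$ linear inequalities. It therefore has at most $2^N$ faces.

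*Step 5: $G$ is positive somewhere on $\Gamma_0$.* Suppose otherwise. By (5.3), there is a pair $(K,R)$ such that at least $2^Nk+2$ points of $\Gamma_0$ lie in $K$ and satisfy $R\le0$.

The cone $K\cap T$ then has full dimension in $T$, and has at most $2^N$ facets. By Step 2, one of these points, $p$ say, is at distance more than $\delta$ from all its facet hyperplanes. For any unit vector $\eta\in T$, both $p\pm\delta\eta$ lie in $K$, and (5.4) gives
$$-4\epsilon\le R(p+\delta\eta)+R(p-\delta\eta)=2R(p)+2\delta^2R(\eta)\le2\delta^2R(\eta).$$
If $p'$ is another of these points, it follows that
$$R(p+p')=2R(p)+2R(p')-R(p-p')\le8\epsilon/\delta^2 .$$
But $p+p'\in K$, so (5.4) gives $R(p+p')\ge\delta-4\epsilon$. This contradicts the choice of $\epsilon$.

*Step 6: the objective.* Take $\bar p\in\Gamma_0$ and $0<\kappa<G(\bar p)$. On the unit sphere, $G>\kappa$ near $\pm\bar p$ and $G\ge-\epsilon$ everywhere. Hence
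$$Q(p)=-\kappa(\bar p^Tp)^2+\rho\left[\|p\|^2-(\bar p^Tp)^2\right]$$
satisfies $Q+G\ge0$ on the unit sphere for large $\rho$. By homogeneity, and by (5.2) when $Pd=0$, we have $\Phi(d)+Q(Pd)\ge0$ on $C$. The classical conditions thus hold for $f_Q$ at the chosen $\nu$.

They also hold for the objective $\vartheta$ alone, by CRCQ, since $z^*$ minimizes $\vartheta$ on $Z$. When objectives satisfying these conditions are added, their multipliers add and their critical cones intersect. The conditions therefore persist for all larger $\nu$, and $f_Q$ is accepted.

By Step 1, $\gamma(f_Q)\le Q(\bar p)=-\kappa$. Finally, $f_Q$ has the positive multipliers $e$ at $x^*$, so Lemma 2.2 applies under A3. □

For $r=1$, rank three cannot be replaced by rank two. For the constraint $x_1x_2=0$ at the origin, take
$$Z=\mathbb R^4_+,\qquad\pi(z)=(z_1-z_2,\ z_3-z_4),\qquad\vartheta(z)=\sum_{i<j}z_iz_j .$$
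This reformulation satisfies LICQ. If $\nabla f(0)=0$ and $\nu$ is large, the Hessian of $\phi$ at the origin has positive off-diagonal entries and smallest diagonal entry $2\gamma(f)$. It is therefore conclusive and satisfies A1 and A3.

## 6 Conclusions and open questions

The elastic problem (1.2) is exact in the sense of A1, retains quadratic growth and satisfies MFCQ. It also rejects all strict saddle points. Corollary 4.4 shows that no reformulation in the sense of Definition 1 can add a second-order constraint qualification to this list for all problems, even when the constraints are convex quadratics with a Slater point. For LICQ and CRCQ, the two constraints (5.1) are already an obstacle.

The restriction on how the objective enters is part of these statements. Lemma 4.1, and hence Theorem 4.3, uses only that the reformulated objective is affine in $(Q,\nu)$ and that $Z$ and $z^*$ are fixed. We have not treated merit functions that depend nonlinearly on $f$, such as those containing a squared KKT residual. Our conclusions about false minimizers also use the whole critical cone in (2.2), and do not extend automatically to qualifications that control curvature only on a subspace.

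Among the systems (4.1), a conclusive reformulation always exists when $p$ has two components, and may fail to exist when it has nine. We do not know the smallest dimension in which failure occurs.
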